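\documentclass{scrartcl}

\usepackage{amsmath,amssymb}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\def\classes{{\mathcal{I}}}
\def\types{{\mathcal{K}}}
\def\servers{{\mathcal{S}}}
\def\E{{\mathbb{E}}}

\begin{document}

\title{Load Balancing with Tokens: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Comte's token mechanism gives each job entering a server pool
  the compatible token that has been waiting longest.
  With Poisson arrivals, unit-mean exponential job sizes
  and first-come, first-served scheduling,
  the system has a product-form stationary distribution,
  under which it reproduces on average an insensitive randomized load balancing.
  It is irreducible if no two classes share both their servers and their job types.
  We give a short, self-contained proof of this theorem.
  The product form comes first, from a telescoping sum.
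  Being positive, it makes reachability symmetric,
  and irreducibility reduces to the exchange of two tokens.
  Under balanced fairness, the same sum yields a stationary regime
  in which the law of the numbers of jobs depends on the per-class size distributions
  only through their means, assumed finite.
  This regime is unique when these distributions have full support,
  as Cox distributions do.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A load balancer in a data center must respect compatibility constraints
between jobs and servers,
often without knowing the arrival rates or the server speeds.
The mechanism of Comte \cite{C18} does this with a bucket of tokens sorted by release time.
It extends the \textit{assign longest idle server} policy of \cite{alis}.
The main result of \cite{C18} is that this deterministic rule
has a product-form stationary distribution
and implements the insensitive load balancing of \cite{BJP04}.

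The proof in \cite{C18} starts with irreducibility,
under a separability assumption recalled below.
The obstacle is that a token may be able to pass another one
while the converse is impossible.
To build a path between two arbitrary states,
the classes are ranked with the help of two Hasse diagrams,
a procedure is designed to relocate the tokens of the highest class,
and an induction is run on the number of classes.
The product form is then imported from the theory of
order-independent queues \cite{BKK95} and quasi-reversible networks \cite{kelly},
the average rates from \cite{BC17},
and the insensitivity, for Cox distributions, from \cite{BP02}.

Our main contribution is to remove the path construction
by taking the steps in the opposite order.
Checking the balance equations does not require irreducibility.
Once they have a positive solution, every transition can be undone,
so it no longer matters which of two tokens is able to pass the other.
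The ranking, the relocation procedure and the induction all disappear.
We also prove the imported results that are needed, from a single identity,
so that no theorem of queueing theory is assumed.

Several ingredients are known.
The identity in question is the partial balance property
of order-independent queues \cite{BKK95}.
Our telescoping sum is its usual inductive proof
(see \cite[Theorem~1]{CD21} or \cite[Theorem~3.3]{GR20}) written in closed form,
and the way we match flows is the two-node case of the argument of \cite{kelly}.
The closest later work is on pass-and-swap queues \cite{CD21,DG24,CDG26},
where product forms are derived for more general closed networks with exponential services.
The elementary remark that a positive product form rules out transient states
goes back, in this setting, to \cite{CD21}.
We do not know of an earlier use of it to deduce irreducibility from separability.
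Lastly, the principle that partial balance implies insensitivity
is classical \cite{W85,S86,Z07}.
We only give an elementary version of the standard embedded-chain argument for it.

\paragraph*{Organization of the paper}

Section \ref{sec:resource} proves the identity and derives balanced fairness from it.
Section \ref{sec:load} states the theorem and proves it for exponential job sizes.
Section \ref{sec:ccl} concludes.
General job sizes are treated in the appendix.

\section{Resource allocation}
\label{sec:resource}

\subsection{Model}

The pool has finitely many servers, and server $s$ has capacity $\mu_s > 0$.
Each class $i \in \classes = \{1,\ldots,N\}$
comes with a non-empty set $\servers_i$ of servers,
which can work together on a job of this class.

We list the classes of the jobs present, oldest first, in a word $c = c_1 \cdots c_n$.
The vector $|c| \in \mathbb{N}^N$ counts the letters of each class,
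$e_i$ is the $i$-th unit vector,
$\emptyset$ is the empty word,
and $c^-$ is $c$ without its last letter.
Let
\[
  \mu(c) = \sum_{s \in \servers_{c_1} \cup \cdots \cup \servers_{c_n}} \mu_s
  \qquad \text{and} \qquad
  \Phi(c) = \prod_{p=1}^n \frac1{\mu(c_1 \cdots c_p)},
\]
with $\mu(\emptyset) = 0$ and $\Phi(\emptyset) = 1$.
Since $\mu(c)$ depends only on $x = |c|$, we also write it $\mu(x)$.
By definition,
\begin{equation}
  \label{eq:last}
  \mu(c) \Phi(c) = \Phi(c^-), \qquad c \neq \emptyset.
\end{equation}

\subsection{Job scheduling}

Under first-come, first-served (FCFS) scheduling,
each server works on the oldest job it is compatible with.
If job sizes are independent and exponential with unit mean,
the job in position $p$ therefore leaves at rate
$\mu(c_1 \cdots c_p) - \mu(c_1 \cdots c_{p-1})$.
We write $q_\mu(d,c)$ for the total rate of the departures
that turn a word $d$ into the word $c$,
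and $\mu_i(d)$ for the total departure rate of class $i$ in $d$.

\paragraph*{Insertion identity}

For every word $c = c_1 \cdots c_n$ and every class $i$,
\begin{equation}
  \label{eq:insert}
  \sum_{d :\, |d| = |c| + e_i} \Phi(d)\, q_\mu(d,c) = \Phi(c).
\end{equation}
Indeed, the departures counted on the left are those of the inserted letter
in $d = c_1 \cdots c_p\, i\, c_{p+1} \cdots c_n$, for $p = 0,\ldots,n$.
Put $a_p = \mu(c_1 \cdots c_p)$ and $b_p = \mu(c_1 \cdots c_p\, i)$,
so that $a_0 = 0$.
The contribution of index $p$ is
\[
  \frac{b_p - a_p}{a_1 \cdots a_p\, b_p \cdots b_n} = g_p - g_{p-1},
  \quad \text{where} \quad
  g_p = \frac1{a_1 \cdots a_p\, b_{p+1} \cdots b_n}
  \quad \text{and} \quad g_{-1} = 0.
\]
These contributions add up to $g_n = \Phi(c)$.

\subsection{Balanced fairness}

Let $\Phi(x) = \sum_{c : |c| = x} \Phi(c)$.
Summing \eqref{eq:last} over the words with $|c| = x$ gives
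\begin{equation}
  \label{eq:rec}
  \Phi(0) = 1, \qquad
  \mu(x) \Phi(x) = \sum_{i :\, x_i > 0} \Phi(x - e_i), \quad x \neq 0.
\end{equation}
This is the recursion that defines balanced fairness in a server pool \cite{BP03,SV15}.
This policy serves class $i$ at rate $\phi_i(x) = \Phi(x-e_i) / \Phi(x)$,
shared equally among its $x_i$ jobs, with $\phi_i(x) = 0$ if $x_i = 0$.
Summing \eqref{eq:insert} over the words with $|c| = x - e_i$
and dividing by $\Phi(x)$ gives
\begin{equation}
  \label{eq:average}
  \phi_i(x) = \sum_{d :\, |d| = x} \frac{\Phi(d)}{\Phi(x)}\, \mu_i(d).
\end{equation}
In particular, the rates $\phi_i(x)$ are feasible, as an average of FCFS allocations.
By \eqref{eq:rec}, they use the whole capacity $\mu(x)$.

\section{Load balancing}
\label{sec:load}

\subsection{Model}

Jobs of finitely many types arrive according to independent Poisson processes,
with rate $\nu_k > 0$ for type $k$.
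Class $i$ has $\ell_i \ge 1$ tokens,
which are compatible with a non-empty set $\types_i$ of types.
We write $\ell = (\ell_1,\ldots,\ell_N)$.
The classes of the available tokens form a word $t$, called the bucket.
An arriving job takes the first compatible token of $t$ and acquires its class;
if there is none, the job is lost.
A departing job appends its token to $t$.

The token in position $p$ is thus taken at rate
$\nu(t_1 \cdots t_p) - \nu(t_1 \cdots t_{p-1})$,
where $\nu(t)$ is the total arrival rate of the types compatible with some letter of $t$.
This is the setting of Section \ref{sec:resource} with types in the role of servers.
We let $\Lambda$, $q_\nu$, $\nu_i$ and $\lambda_i$ denote the counterparts of
$\Phi$, $q_\mu$, $\mu_i$ and $\phi_i$.
Equations \eqref{eq:last}--\eqref{eq:average} hold for them too.

\subsection{Randomized load balancing}

The policy of \cite{BJP04}, as specialized in \cite{C18},
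sends jobs to class $i$ at rate $\lambda_i(y) = \Lambda(y - e_i) / \Lambda(y)$
when $y = \ell - x$ counts the available tokens,
and serves them under balanced fairness.
With unit-mean exponential sizes, its stationary distribution is
\begin{equation}
  \label{eq:pix}
  \pi(x) = \frac1G \Phi(x) \Lambda(\ell - x),
  \qquad \text{where} \quad
  G = \sum_{x \le \ell} \Phi(x) \Lambda(\ell - x),
\end{equation}
because the flows between $x$ and $x + e_i$
equal $\Phi(x) \Lambda(y - e_i) / G$ in both directions.

\subsection{Token mechanism}

\paragraph*{Result statement}

Following \cite{C18}, we call the pool \emph{separable} if
$(\servers_i, \types_i) \neq (\servers_j, \types_j)$ whenever $i \neq j$.
In parts (a) to (c), job sizes are independent and exponential with unit mean.
\begin{enumerate}[label=(\alph*)]
  \item Under FCFS scheduling,
    $\pi(c,t) = \Phi(c) \Lambda(t) / G$
    is a stationary distribution of the Markov process $(c,t)$
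    on $\{(c,t) : |c| + |t| = \ell\}$.
    If the pool is separable, the process is irreducible on this set,
    so that $\pi$ is its only stationary distribution.
  \item Under $\pi$, the vector $x = |c|$ has distribution \eqref{eq:pix}.
    Given $x$, class $i$ has mean service rate $\phi_i(x)$
    and mean arrival rate $\lambda_i(\ell - x)$.
  \item Under balanced fairness, in any pool,
    the Markov process $(x,t)$ is irreducible on $\{(x,t) : x + |t| = \ell\}$,
    with stationary distribution $\Phi(x) \Lambda(t) / G$.
    The conclusions of (b) still hold.
  \item Under balanced fairness, in any pool,
    let each accepted job of class $i$ draw its size independently
    from a distribution $F_i$ on $(0,\infty)$ with finite mean $m_i$.
    The process that also records the residual sizes has a stationary distribution
    under which the probability of $(x,t)$ is proportional to
    $\Phi(x) \Lambda(t) \prod_i m_i^{x_i}$.
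    It is the only one if each $F_i$ has \emph{full support},
    that is, gives positive mass to every open subinterval of $(0,\infty)$.
\end{enumerate}
Cox distributions have a positive density,
so (d) contains the insensitivity result of \cite{C18}.
We now prove (a) to (c). Part (d) is proved in the appendix.

\paragraph*{Stationary distribution}

Give state $(c,t)$ the weight $\Phi(c) \Lambda(t)$; these weights add up to $G$.
If $c$ ends with the letter $i$,
an arrival can lead to $(c,t)$ only from a state $(c^-,t')$ with $|t'| = |t| + e_i$.
By \eqref{eq:insert} and \eqref{eq:last}, the flow into $(c,t)$ due to arrivals is
\[
  \Phi(c^-) \sum_{t' :\, |t'| = |t| + e_i} \Lambda(t')\, q_\nu(t',t)
  = \Phi(c^-) \Lambda(t)
  = \mu(c)\, \Phi(c) \Lambda(t),
\]
which is the flow out of $(c,t)$ due to departures.
If $c$ is empty, both flows vanish.
The model is symmetric in $(c,\mu)$ and $(t,\nu)$,
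so the flow in due to departures likewise equals the flow out due to arrivals.
Hence $\pi$ is stationary.

\paragraph*{Irreducibility}

No flow leaves the set of states that are reachable from a given state.
By stationarity, no flow enters this set,
and since $\pi$ is positive, no transition does.
Therefore \emph{two states communicate as soon as there is a transition from one to the other}.

The first token of $t$ can always be taken,
and this leaves the concatenated word $ct$ unchanged.
So $(c,t)$ communicates with $(ct,\emptyset)$,
and communication is an equivalence relation $\sim$ on the words $ct$.
It has two properties.
\begin{itemize}
  \item \emph{Rotation}: $iw \sim wi$.
    The oldest job can always leave, which takes $(iw,\emptyset)$ to $(w,i)$.
  \item \emph{Exchange}: $ijw \sim jiw$ for $i \neq j$.
    This claim is symmetric in $i$ and $j$,
    so by separability we may assume that some type or some server
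    is compatible with $j$ and not with $i$.
    If it is a type, its arrival takes $(\emptyset,ijw)$ to $(j,iw)$.
    If it is a server, a completion there takes $(ijw,\emptyset)$ to $(iw,j)$,
    and $iwj \sim jiw$ by rotation.
\end{itemize}
Any two adjacent letters can be rotated to the front, exchanged and rotated back.
Adjacent transpositions generate all permutations, so all states communicate.
This proves (a).

\paragraph*{Aggregate state}

Summing $\pi(c,t)$ over $|c| = x$ and $|t| = \ell - x$ gives \eqref{eq:pix}.
Given $x$, the words $c$ and $t$ have distributions
$\Phi(c) / \Phi(x)$ and $\Lambda(t) / \Lambda(\ell - x)$.
The mean rates are then given by \eqref{eq:average} and its counterpart for $\lambda_i$.
This proves (b).

\paragraph*{Service under balanced fairness}

Let $W(x,t) = \Phi(x) \Lambda(t)$.
If $x_i > 0$, then by \eqref{eq:insert}
the flow into $(x,t)$ due to class-$i$ arrivals is
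\begin{equation}
  \label{eq:in-arrival}
  \sum_{t' :\, |t'| = |t| + e_i} W(x - e_i, t')\, q_\nu(t',t)
  = \Phi(x - e_i) \Lambda(t)
  = \phi_i(x)\, W(x,t).
\end{equation}
If $t$ ends with the letter $j$, then by \eqref{eq:last}
the flow into $(x,t)$ due to departures is
\begin{equation}
  \label{eq:in-departure}
  W(x + e_j, t^-)\, \phi_j(x + e_j)
  = \Phi(x) \Lambda(t^-)
  = \nu(t)\, W(x,t).
\end{equation}
The right-hand sides add up to the flow out of $(x,t)$, so $W/G$ is stationary.
From any state, arrivals can empty the bucket.
Every job is served at a positive rate,
so departures can then write any prescribed word $t$ with $|t| \le \ell$ in it.
The process is thus irreducible.
Since $W/G$ is the law of $(|c|,t)$ under $\pi$, the conclusions of (b) carry over.
This proves (c).

\section{Conclusion}
\label{sec:ccl}

With exponential job sizes, the analysis of the token mechanism rests on one telescoping sum.
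It gives the product form and the average rates,
and in a separable pool the product form in turn gives irreducibility.
The argument shows that any two states communicate
without exhibiting a directed path between them, as \cite{C18} does.
The same order of steps may help in other closed networks
whose balance equations are easier to check than their connectivity.

\appendix

\section*{Appendix: Proof of the insensitivity}

We prove part (d).

\paragraph*{Outline of the proof}

An \emph{event} is a departure or an accepted arrival.
Between two events, the residual sizes cross a box at constant velocity,
and what enters the box leaves it.
Equations \eqref{eq:in-arrival} and \eqref{eq:in-departure}
say that the boxes fit together.

\paragraph*{Clocks}

In configuration $z = (x,t)$, each job of class $i$ has a clock that shows its residual size.
This clock is drawn from $F_i$ when the job arrives, and decreases at speed $\phi_i(x)/x_i$.
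If $t \neq \emptyset$, we add an \emph{arrival clock} of speed $\nu(t)$,
drawn afresh after each event from the unit-mean exponential distribution.
When it reaches $0$, a job is accepted,
and the bucket becomes $t''$ with probability $q_\nu(t,t'')/\nu(t)$.
This reproduces the Poisson arrivals.
Simultaneous events are handled in any fixed order.
The configuration and the clocks, unordered within each class,
form a Markov process $(Y_\tau)_{\tau \ge 0}$.
It has finitely many events in bounded time, since the arrival rates are bounded.

For a clock $\alpha$ of configuration $z$,
let $v_\alpha > 0$ be its speed and $F_\alpha$ the distribution it is drawn from.
The measure $H_\alpha(dr) = F_\alpha((r,\infty))\,dr$ on $(0,\infty)$
has total mass equal to the mean of $F_\alpha$.
For the arrival clock, $H_\alpha = F_\alpha$.
Define the finite measures
\[
  M_z = \bigotimes_\alpha H_\alpha,
  \qquad
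  M_z^\alpha = F_\alpha \otimes \bigotimes_{\beta \neq \alpha} H_\beta,
  \qquad
  \eta_z = \sum_\alpha v_\alpha M_z^\alpha,
\]
and let $M = \sum_z W(z) M_z$ and $\eta = \sum_z W(z) \eta_z$.
The mass that $M$ gives to configuration $z$ is $W(z) \prod_i m_i^{x_i}$,
so our goal is to show that $M$ is stationary.

\paragraph*{Between two events}

Start the clocks from $\eta_z$, and let $T$ be the time of the first event. Then:
\begin{enumerate}[label=(\roman*)]
  \item the occupation measure of the clocks during $[0,T)$ is $M_z$;
  \item ties have measure zero and, on the set where clock $\alpha$ expires at time $T$,
    the other clocks are at that time distributed according to the measure
    $v_\alpha \bigotimes_{\beta \neq \alpha} H_\beta$.
\end{enumerate}
It suffices to check this when each $F_\alpha$ is a point mass at some $\sigma_\alpha$,
and then to integrate over $\sigma$ with respect to $\bigotimes_\alpha F_\alpha$.
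In that case, $M_z$ is the Lebesgue measure on the box $\prod_\alpha (0,\sigma_\alpha)$,
which the clocks cross at velocity $-v$.
Equip the two faces normal to axis $\alpha$ with $v_\alpha$ times their Lebesgue measure.
This gives $\eta_z$ on the entry faces $\{r_\alpha = \sigma_\alpha\}$
and the measures of (ii) on the exit faces $\{r_\alpha = 0\}$.
On any face, the measure of a set is then $\|v\|$ times
the Lebesgue measure of its orthogonal projection on $v^\perp$.
Almost every line parallel to $v$ that meets the box
crosses exactly one entry face and one exit face, at points with the same projection.
This proves (ii).
The time spent on a segment of such a line is its length divided by $\|v\|$,
so (i) is Fubini's theorem.

\paragraph*{At an event}

We claim that if $Y_0$ is distributed according to $\eta$, then so is $Y_T$.
Fix $z = (x,t)$ and apply (ii) to each configuration that leads to $z$.
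\begin{itemize}
  \item After a class-$i$ arrival, the clock of the new job follows $F_i$
    and every other clock $\beta$ follows $H_\beta$.
    By \eqref{eq:in-arrival}, these arrivals contribute $W(z) \phi_i(x) M_z^\alpha$,
    where $\alpha$ is any clock of class $i$.
    This is the sum of the $x_i$ terms of $W(z) \eta_z$ indexed by these clocks.
  \item After a departure, every clock $\beta$ follows $H_\beta$.
    By \eqref{eq:in-departure}, departures contribute $W(z) \nu(t) M_z$.
    This is the term of $W(z) \eta_z$ indexed by the arrival clock.
    If $t = \emptyset$, there is neither such a departure nor such a term.
\end{itemize}
The contributions add up to $W(z) \eta_z$, as claimed.

\paragraph*{Stationarity}

Let $f$ be bounded and measurable, and let $h > 0$.
By (i), we have $\int f\,dM = \E_\eta \int_0^T f(Y_\tau)\,d\tau$.
The Markov property then gives
\[
  \E_M f(Y_h)
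  = \E_\eta \int_h^{T+h} f(Y_\tau)\,d\tau
  = \int f\,dM
  + \E_\eta \int_T^{T+h} f(Y_\tau)\,d\tau
  - \E_\eta \int_0^h f(Y_\tau)\,d\tau.
\]
The last two terms cancel, because the process restarts from $\eta$ at time $T$.
So $M$ is stationary.
Under $M$, given the configuration,
the arrival clock is exponential and independent of the other clocks.
Dropping it and normalizing gives the stationary distribution announced in (d).

\paragraph*{Uniqueness}

Assume that each $F_i$ has full support, and leave out the arrival clock.
Fix a state $o$ with no job present.
From any state, with positive probability, no job arrives until the pool is empty.
From there, choose a schedule with distinct event times
in which arrivals take all the tokens,
and the jobs then leave in the order given by the bucket of $o$, with no further arrival.
This schedule is realized if the size of each job is the service it receives in the schedule.
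Small changes in the arrival times and sizes preserve the order of the events,
so this order has positive probability.
Thus $o$ is reached from every state with positive probability,
and the process stays there for an exponential time.
Every nonzero finite stationary measure therefore has an atom at $o$.
If there were two stationary distributions,
the positive and negative parts of their difference
would be two mutually singular measures of this kind, which is impossible.
This proves (d).

Uniqueness does require some assumption on the sizes.
Take a single type, jobs of size exactly $1$,
and four identical servers, each forming a class with one token.
Jobs leave in their order of arrival.
Starting from the bucket $1234$, the word $ct$ remains a rotation of $1234$,
so the set of busy servers is never $\{1,3\}$,
although $M$ gives this set a positive mass.

\end{document}
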